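\documentclass[a4paper]{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Bb}{\overline{\mathrm{B}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rx}{\mathrm{x}}
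\newcommand{\ry}{\mathrm{y}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\ydos}{\mathbf{y_2}}
\DeclareMathOperator{\supp}{supp}

\title[A short convergence proof for finite mean field games]{A short convergence proof for finite approximations of deterministic mean field games with control-affine dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gianatti and Silva proved that the equilibria of certain entropy-regularized finite games converge, along subsequences, to Lagrangian equilibria of a deterministic mean field game with control-affine dynamics. In their setting, the data are continuous and Lipschitz in the state, the running cost is convex with growth of order $p>1$ in the control, the terminal cost is bounded below, the control matrix is bounded and has a fixed invertible block of rows, and the initial distribution has compact support. The space step and the entropy parameter vanish sufficiently faster than the time step. We give a short, self-contained proof of their full statement, including the uniform convergence of the marginals and of the value functions. By Jensen's inequality, the exact value function satisfies the scheme up to an error $o(\Delta t)$ per step. Summing this one estimate gives both the convergence of the values and the near-optimality of the discrete trajectories. No viscosity solutions, comparison principle, or recovery trajectories are needed.
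\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 91A16, 49N80, 49M25, 49L20.\\[0.5ex]
\noindent{\bf Keywords:} Deterministic mean field games, finite mean field games, control-affine dynamics, Lagrangian equilibrium, dynamic programming.
}

\section{Introduction}

The theory of Mean Field Games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, studies a continuum of agents who interact through their distribution. When the agents move deterministically, an equilibrium can be described as a probability measure on paths which is concentrated on the trajectories that are optimal against its own time marginals. Such a measure is called a {\it Lagrangian equilibrium} (see e.g. \cite{BCS,CC,CH}).

Hadikhanloo and Silva \cite{HS} approximated these equilibria, for agents who control their velocity, by equilibria of the discrete time, finite state games of \cite{GMS10}. Gianatti and Silva \cite{GS} then designed a finite game for the dynamics
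$$
\dot\gamma(t)=A(t,\gamma(t))+B(t,\gamma(t))\alpha(t),
$$
with unbounded controls $\alpha$, which includes the control of the acceleration. Their main result \cite[Theorem~5.1]{GS} assumes {\bf(H1)}--{\bf(H4)} below and a running cost of class $C^1$ in the control. It states that, if the time step $\Delta t$, the space step $\Delta x$, and the entropy parameter $\varepsilon$ satisfy $\Delta t\to0$, $\Delta x/\Delta t\to0$, and $\varepsilon|\log\Delta x|/\Delta t\to0$, then the discrete equilibria converge along subsequences to Lagrangian equilibria, together with their marginals and value functions.

The proof in \cite{GS} links the discrete and the exact value functions through two intermediate schemes, one without entropy and one without a space grid. The last link uses half-relaxed limits, in the spirit of \cite{BS}, and a comparison principle for unbounded viscosity solutions \cite{DL}. The equilibrium is then identified by passing to the limit in the expected cost. Gianatti, Silva, and Zorkot \cite{GSZ} follow the same route for costs with polynomial growth in the state and $B$ independent of the state. Recently, Gianatti, Mierez, and Silva \cite{GMS} avoided the comparison principle in a different problem, with state constraints and velocities chosen in a compact convex set. They prove an approximate modulus of continuity for the discrete value functions, construct discrete recovery trajectories, and conclude by compactness and lower semicontinuity. Their theorem does not cover the dynamics above, and we do not treat state constraints.

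In this work we prove \cite[Theorem~5.1]{GS} from one local estimate. Let $v^*$ be the value function associated with the limit of the marginals. To each transition $x\to y$ of the finite game we attach the {\it residual}
$$
\text{cost of the transition}+v^*(t+\Delta t,y)-v^*(t,x).
$$
Up to $o(\Delta t)$, all residuals are nonnegative and, at each state, some action makes them vanish. The reason is that replacing a control by its mean over a time step leaves the endpoint unchanged to first order, because the dynamics is affine in the control, and does not increase the cost to first order, because the cost is convex. A backward induction now gives the uniform convergence of the value functions. The same recursion shows that the sum of the residuals along a trajectory is small in mean. Since this sum telescopes, every path in the support of the limit measure is a limit of almost optimal discrete paths, and is therefore optimal.

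Thus the Hamilton-Jacobi-Bellman equation does not appear, no modulus of continuity of a discrete value function is used, and no recovery trajectory is built. Weak compactness of controls is used once, along a single sequence of paths. The time-discrete control problem enters only because the scheme of \cite{GS} truncates the controls at a level defined through that problem, and we cover every level allowed there.

The tools are classical. Adding up local errors through dynamic programming is a standard way to analyze schemes for control problems (see e.g. \cite{FF,PR}), and averaging controls is a standard use of convexity. Error bounds for a single control problem, obtained by comparing costs directly, can be found in \cite{AM,FN}. Passing from costs to residuals is known for Markov decision processes as potential-based shaping \cite{NHR}. The scheme, the grid estimates of Lemma~\ref{lem:grid}, and the compactness of the discrete laws are due to \cite{GS}, and our appendix condenses three estimates from the first appendix of that paper into one comparison. We prove all of these facts again; no result of \cite{GS} is assumed.

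Section~\ref{sec:prelim} contains the assumptions and the continuous game. Section~\ref{sec:value} proves the one-step estimate and describes the grids. The finite game is recalled in Section~\ref{sec:finite}, and the convergence theorem is stated and proved in Section~\ref{sec:conv}. The appendix shows that the truncation level required by the scheme exists.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the maximum norm and for the matrix norm it induces, and $\Bb(0,R)$ for the closed ball of radius $R$. For a complete separable metric space $X$, let $\cP(X)$ be the set of its Borel probability measures and $\cP_1(X)$ the set of those with finite first moment, endowed with the $1$-Wasserstein distance $d_1$. The image of $\mu$ under a map $\varphi$ is $\varphi\sharp\mu$. We will use the following textbook facts (see \cite[Section~5.1 and Proposition~7.1.5]{AGS} and \cite[Chapter~3]{Br}).
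\begin{itemize}
\item[(F1)] If $K\subset X$ is compact, then the set $\cP(K)$ of probability measures supported in $K$ is narrowly compact, and $d_1$ metrizes narrow convergence on it.
\item[(F2)] If $\mu_n\to\mu$ narrowly and $U$ is open, then $\liminf_n\mu_n(U)\geq\mu(U)$.
\item[(F3)] A bounded closed convex subset of a Hilbert space is weakly sequentially compact, and a convex norm-continuous function on it is weakly lower semicontinuous.
\end{itemize}

\subsection{Standing assumptions and Lagrangian equilibria}

Fix $T>0$, $p\in(1,\infty)$, and integers $1\leq r\leq d$. The data are $m_0\in\cP(\RR^d)$ and continuous maps
$$
\ell\colon[0,T]\times\RR^r\times\RR^d\times\cP_1(\RR^d)\to\RR,\qquad g\colon\RR^d\times\cP_1(\RR^d)\to\RR,
$$
$A\colon[0,T]\times\RR^d\to\RR^d$, and $B\colon[0,T]\times\RR^d\to\RR^{d\times r}$. The following assumptions are in force throughout. All the constants are positive and independent of the arguments.
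\begin{itemize}
\item[{\bf(H1)}] The function $\ell(t,\cdot,x,\mu)$ is convex, and
\begin{gather*}
\underline{\ell}|a|^p-C_\ell\leq\ell(t,a,x,\mu)\leq\overline{\ell}|a|^p+C_\ell,\\
|\ell(t,a,x,\mu)-\ell(t,a,y,\mu)|\leq L_\ell(1+|a|^p)|x-y|.
\end{gather*}
\item[{\bf(H2)}] The function $g$ is bounded below and $g(\cdot,\mu)$ is $L_g$-Lipschitz.
\item[{\bf(H3)}] The maps $A(t,\cdot)$ and $B(t,\cdot)$ are Lipschitz with constants $L_A$ and $L_B$, and $|B|\leq C_B$. Some fixed set of $r$ rows of $B(t,x)$ forms an invertible matrix for every $(t,x)$.
\item[{\bf(H4)}] The measure $m_0$ has compact support.
\end{itemize}

After permuting the coordinates, the rows in {\bf(H3)} are the first $r$. We split $x=(\rx_1,\rx_2)\in\RR^r\times\RR^{d-r}$, and likewise $A$ into $A_1,A_2$ and $B$ into $B_1,B_2$, so that $B_1$ is invertible. Set $b(t,a,x)=A(t,x)+B(t,x)a$ and choose $C_A$ with $|A(t,x)|\leq C_A(1+|x|)$. Then
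\begin{align}
|b(t,a,x)|&\leq(C_A+C_B|a|)(1+|x|),\label{b-growth}\\
|b(t,a,x)-b(t,a',x')|&\leq(L_A+L_B|a'|)|x-x'|+C_B|a-a'|.\label{b-lip}
\end{align}

For $(t,x)\in[0,T]\times\RR^d$ and $\alpha\in L^p([t,T];\RR^r)$, the equation
\begin{equation}\label{ode}
\dot\gamma(s)=b(s,\alpha(s),\gamma(s))\quad\text{for a.e. }s\in(t,T),\qquad\gamma(t)=x,
\end{equation}
has a unique solution $\gamma\in W^{1,p}([t,T];\RR^d)$. Given $m\in C([0,T];\cP_1(\RR^d))$, the cost and the value function of a typical player are
\begin{equation}\label{value}
\cJ_{t,x}(\alpha)=\int_t^T\ell(s,\alpha(s),\gamma(s),m(s))\dd s+g(\gamma(T),m(T)),\qquad v(t,x)=\inf_{\alpha\in L^p}\cJ_{t,x}(\alpha).
\end{equation}
Let $\Gamma=C([0,T];\RR^d)$, with the supremum norm, and let $e_t(\gamma)=\gamma(t)$. A path $\gamma\in\Gamma$ is {\it optimal for $m$} if it solves \eqref{ode} on $[0,T]$ for some $\alpha\in L^p$ with $\cJ_{0,\gamma(0)}(\alpha)=v(0,\gamma(0))$. Lagrangian equilibria are the solutions to the following problem.

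\begin{problem}\label{mfg}
Find $\xi^*\in\cP_1(\Gamma)$ whose marginals $m^*(t)=e_t\sharp\xi^*$ satisfy $m^*\in C([0,T];\cP_1(\RR^d))$ and $m^*(0)=m_0$, and such that $\xi^*$-a.e. path is optimal for $m^*$.
\end{problem}

\section{The value function of a typical player and its approximation}\label{sec:value}

Fix $m\in C([0,T];\cP_1(\RR^d))$. For $R>0$, let $v_R(t,x)$ be the infimum of $\cJ_{t,x}$ over the controls with $|\alpha|\leq R$ a.e. Both $v$ and $v_R$ are finite. Splitting and concatenating controls at time $t+h\leq T$ gives the dynamic programming principle
\begin{equation}\label{dpp}
v_R(t,x)=\inf_{|\alpha|\leq R}\bigg\{\int_t^{t+h}\ell(s,\alpha(s),\gamma(s),m(s))\dd s+v_R(t+h,\gamma(t+h))\bigg\}.
\end{equation}

\begin{lemma}\label{lem:vR}
For each $R$, the function $v_R(t,\cdot)$ is Lipschitz, uniformly in $t$. Moreover, $v_R\to v$ pointwise as $R\to\infty$.
\end{lemma}

\begin{proof}
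By \eqref{b-lip} and Gr\"onwall's lemma, two trajectories on $[t,T]$ with controls $\alpha$ and $\alpha'$ satisfy
\begin{equation}\label{gronwall}
\|\gamma-\gamma'\|_\infty\leq\big(|\gamma(t)-\gamma'(t)|+C_B\|\alpha-\alpha'\|_{L^1}\big)e^{L_AT+L_B\|\alpha'\|_{L^1}}.
\end{equation}
Hence, if $|\alpha|\leq R$, the map $x\mapsto\cJ_{t,x}(\alpha)$ has Lipschitz constant $(L_\ell(1+R^p)T+L_g)e^{(L_A+L_BR)T}$, and so does $v_R(t,\cdot)$. Next, let $\alpha\in L^p$ and $\alpha_R=\alpha\mathbf{1}_{\{|\alpha|\leq R\}}$. By \eqref{gronwall}, the trajectory of $\alpha_R$ converges uniformly to that of $\alpha$. The running costs are dominated by $\overline{\ell}|\alpha|^p+C_\ell$, so that $v(t,x)\leq v_R(t,x)\leq\cJ_{t,x}(\alpha_R)\to\cJ_{t,x}(\alpha)$. Since $\alpha$ is arbitrary, $v_R(t,x)\to v(t,x)$.
\end{proof}

\subsection{Discretization in time}

The whole proof rests on the next estimate.

\begin{proposition}\label{prop:step}
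Let $R>0$ and let $K\subset\RR^d$ be bounded. As $h\downarrow0$, uniformly in $t\in[0,T-h]$ and $x\in K$,
\begin{equation}\label{step}
v_R(t,x)=\min_{|a|\leq R}\big\{h\,\ell(t,a,x,m(t))+v_R\big(t+h,x+h\,b(t,a,x)\big)\big\}+o(h).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{b-growth}, the trajectories that start in $K$ with $|\alpha|\leq R$ are uniformly bounded and have a common Lipschitz constant. The maps $b$ and $(s,a,z)\mapsto\ell(s,a,z,m(s))$ are uniformly continuous on compact sets. Therefore, replacing $(s,\gamma(s))$ by $(t,x)$ in their integrals over $[t,t+h]$ produces an error $o(h)$, uniformly in $t$, $x$, and $\alpha$. Let $\bar a\in\Bb(0,R)$ be the mean of $\alpha$ over $[t,t+h]$. As $b$ is affine in the control, $\gamma(t+h)=x+h\,b(t,\bar a,x)+o(h)$. By Lemma~\ref{lem:vR}, the expression in braces in \eqref{dpp} equals
$$
\int_t^{t+h}\ell(t,\alpha(s),x,m(t))\dd s+v_R\big(t+h,x+h\,b(t,\bar a,x)\big)+o(h).
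$$
By Jensen's inequality, the integral is at least $h\,\ell(t,\bar a,x,m(t))$, with equality when $\alpha$ is constant. Taking the infimum over $\alpha$ gives \eqref{step}.
\end{proof}

For an integer $N_t\geq1$, set $\Delta t=T/N_t$, $t_k=k\Delta t$, $\cI=\{0,\dots,N_t\}$, and $\cI^*=\cI\setminus\{N_t\}$. For $k\in\cI^*$ and $x\in\RR^d$, consider the time-discrete cost
\begin{equation}\label{euler}
\begin{gathered}
J_{k,x}(a_k,\dots,a_{N_t-1})=\Delta t\sum_{j=k}^{N_t-1}\ell(t_j,a_j,z_j,m(t_j))+g(z_{N_t},m(T)),\\
\text{where}\quad z_k=x,\qquad z_{j+1}=z_j+\Delta t\,b(t_j,a_j,z_j).
\end{gathered}
\end{equation}
It is continuous and coercive on $(\RR^r)^{N_t-k}$, so it has a minimizer. We call $\hC>0$ a {\it control bound} if, for all $N_t$, $m$, $k$, and $x$, every minimizer of $J_{k,x}$ satisfies $\max_j|a_j|\leq\hC$. This is the condition imposed on the truncation level in \cite[Section~3]{GS}. Control bounds exist, as shown in the appendix. From now on, $\hC$ is any one of them.

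\begin{proposition}\label{prop:cutoff}
If $t\in[0,T]$ and $t/T\in\QQ$, then $v(t,\cdot)=v_{\hC}(t,\cdot)$.
\end{proposition}

\begin{proof}
The case $t=T$ is trivial. Fix $t<T$, $x\in\RR^d$, and $R\geq\hC$, and let $N_t\to\infty$ along the integers for which $t$ is a node $t_k$. Let $w_j(z)$ be the minimum of $J_{j,z}$ over the controls with entries in $\Bb(0,R)$, and set $w_{N_t}=g(\cdot,m(T))=v_R(T,\cdot)$. Then
$$
w_j(z)=\min_{|a|\leq R}\big\{\Delta t\,\ell(t_j,a,z,m(t_j))+w_{j+1}\big(z+\Delta t\,b(t_j,a,z)\big)\big\}.
$$
Let $K_j$ be the set of states $z_j$ reached from $z_k=x$ with such controls. By \eqref{b-growth}, they satisfy $1+|z_j|\leq e^{(C_A+C_BR)T}(1+|x|)$. Subtracting \eqref{step}, we obtain, uniformly in $j$,
$$
\sup_{K_j}|w_j-v_R(t_j,\cdot)|\leq\sup_{K_{j+1}}|w_{j+1}-v_R(t_{j+1},\cdot)|+o(\Delta t),
$$
and hence $w_k(x)\to v_R(t,x)$. But $w_k(x)$ is the unconstrained minimum of $J_{k,x}$, whatever $R\geq\hC$ is. Thus $v_R(t,x)=v_{\hC}(t,x)$ for all $R\geq\hC$, and we conclude by Lemma~\ref{lem:vR}.
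\end{proof}

\subsection{Discretization in space}

Let $\Delta x=1/N_s\leq\Delta t$, with $N_s\in\NN$, and set $\cG_r=\Delta x\,\ZZ^r$, $\cG_{d-r}=\Delta x\,\ZZ^{d-r}$, and $\cG=\cG_r\times\cG_{d-r}$. Let $(\beta_{\ry_2})_{\ry_2\in\cG_{d-r}}$ be nonnegative functions on $\RR^{d-r}$ with sum $1$, such that $\supp\beta_{\ry_2}$ lies within distance $C_I\Delta x$ of $\ry_2$, where $C_I$ does not depend on $\Delta x$. The $\QQ_1$ basis used in \cite{GS} has these properties. If $r=d$, the second component is absent and $\beta\equiv1$.

For $k\in\cI^*$, $x\in\cG$, and $\ry_1\in\cG_r$, define $\bal(k,x,\ry_1)\in\RR^r$ and $\ydos(k,x,\ry_1)\in\RR^{d-r}$ by
\begin{gather*}
\bal(k,x,\ry_1)=B_1(t_k,x)^{-1}\Big[\frac{\ry_1-\rx_1}{\Delta t}-A_1(t_k,x)\Big],\\
\big(\ry_1,\ydos(k,x,\ry_1)\big)=x+\Delta t\,b\big(t_k,\bal(k,x,\ry_1),x\big).
\end{gather*}
The actions available at $x$ and the possible successors of $x$ are, respectively,
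\begin{align*}
\cS^1_{k+1}(x)&=\{\ry_1\in\cG_r\;|\;|\bal(k,x,\ry_1)|\leq\hC\},\\
\cS_{k+1}(x)&=\{(\ry_1,\ry_2)\in\cG\;|\;\ry_1\in\cS^1_{k+1}(x),\ \ydos(k,x,\ry_1)\in\supp\beta_{\ry_2}\}.
\end{align*}
In particular,
\begin{equation}\label{defect}
\big|y-x-\Delta t\,b\big(t_k,\bal(k,x,\ry_1),x\big)\big|\leq C_I\Delta x\quad\text{for all }y\in\cS_{k+1}(x).
\end{equation}
Starting from a nonempty set $\cS_0\subset\cG\cap\Bb(0,R_0)$, put $\cS_{k+1}=\bigcup_{x\in\cS_k}\cS_{k+1}(x)$. The constants
\begin{gather*}
c=C_A+C_B\hC+C_I,\qquad C_\infty=e^{cT}(1+R_0),\qquad D_\infty=c\,C_\infty,\\
c_B=\max\{|B_1(t,x)^{-1}|\;|\;t\in[0,T],\ |x|\leq C_\infty\}
\end{gather*}
do not depend on the steps. Set $\delta=c_B\Delta x/\Delta t$.

\begin{lemma}\label{lem:grid}
Assume that $\delta\leq\hC$. For $k\in\cI^*$ and $x\in\cS_k$, the following hold:
\begin{enumerate}[{\rm(i)}]
\item If $y\in\cS_{k+1}(x)$, then $x,y\in\Bb(0,C_\infty)$ and $|y-x|\leq D_\infty\Delta t$.
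\item If $|a|\leq\hC$, then $|\bal(k,x,\ry_1)-a|\leq2\delta$ for some $\ry_1\in\cS^1_{k+1}(x)$. In particular, $\cS_{k+1}(x)\neq\emptyset$.
\item The set $\cS^1_{k+1}(x)$ has at most $(1+2C_B\hC\Delta t/\Delta x)^r$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{b-growth} and \eqref{defect}, $|y-x|\leq c\Delta t(1+|x|)$. Induction on $k$ gives $1+|x|\leq e^{ct_k}(1+R_0)$ on $\cS_k$ for all $k\in\cI$, and both bounds follow.

(ii) Let $\hat a=(1-\delta/\hC)a$, so that $|\hat a-a|\leq\delta$ and $|\hat a|\leq\hC-\delta$. Choose $\ry_1\in\cG_r$ within distance $\Delta x$ of the first component of $x+\Delta t\,b(t_k,\hat a,x)$. Then $|\bal(k,x,\ry_1)-\hat a|\leq\delta$, which proves the claim.

(iii) This set lies in the cube with center $\rx_1+\Delta tA_1(t_k,x)$ and side $2C_B\hC\Delta t$.
\end{proof}

\section{The finite MFG problem}\label{sec:finite}

We now recall the game of \cite[Section~4]{GS}, writing its interpolation weights as transition probabilities. Assume that $\delta\leq\hC$, and fix $\varepsilon>0$ and $\mu_0\in\cP(\cS_0)$. A player at $x\in\cS_k$ chooses $q\in\cP(\cS^1_{k+1}(x))$ and moves to $y\in\cS_{k+1}(x)$ with probability
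$$
P_k[q](x,y)=q(\ry_1)\,\beta_{\ry_2}\big(\ydos(k,x,\ry_1)\big).
$$
These numbers add up to $1$, and all other moves have probability zero. The entropy $\cE(q)=\sum_{\ry_1}q(\ry_1)\log q(\ry_1)$, with $0\log0=0$, satisfies
\begin{equation}\label{entropy}
-\log\#\cS^1_{k+1}(x)\leq\cE(q)\leq0.
\end{equation}
For $M\in\cM=\prod_{k\in\cI}\cP(\cS_k)$, set $V^M_{N_t}=g(\cdot,M_{N_t})$ and, for $k\in\cI^*$ and $x\in\cS_k$,
\begin{equation}\label{bellman}
V^M_k(x)=\min_q\bigg\{\sum_{y\in\cS_{k+1}(x)}P_k[q](x,y)\Big[\Delta t\,\ell\big(t_k,\bal(k,x,\ry_1),x,M_k\big)+V^M_{k+1}(y)\Big]+\varepsilon\cE(q)\bigg\}.
\end{equation}
The expression in braces has the form $\sum_{\ry_1}q(\ry_1)f(\ry_1)+\varepsilon\cE(q)$, so its unique minimizer is proportional to $e^{-f/\varepsilon}$. Let $P^M_k(x,\cdot)$ be the corresponding transition probabilities. The best response ${\bf br}(M)\in\cM$ is the family of time marginals of the Markov chain with initial law $\mu_0$ and transitions $P^M_k$.

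\begin{problem}\label{finite}
Find a fixed point of ${\bf br}\colon\cM\to\cM$.
\end{problem}

By the formula for the minimizer and backward induction, $V^M$ and $P^M$ are continuous in $M$. Hence ${\bf br}$ is continuous, and Problem~\ref{finite} has a solution by Brouwer's theorem.

\begin{remark}\label{rem:initial}
The choice made in \cite{GS} is $\cS_0=\cG\cap\supp m_0$ and $\mu_0(x)=m_0(E(x))$, where $E(x)$ is the cube with center $x$ and side $\Delta x$, whose boundary is assumed to be $m_0$-negligible. This presupposes that these cubes carry all the mass of $m_0$. For an arbitrary $m_0$ satisfying {\bf(H4)}, one can take half-open cubes and let $\cS_0$ consist of the centers of those with positive mass. In both cases $\cS_0$ is bounded independently of $N_s$, and moving the mass of each cube to its center shows that $d_1(\mu_0,m_0)\leq\Delta x/2$.
\end{remark}

\section{Convergence of the discrete equilibria towards a solution to Problem~\ref{mfg}}\label{sec:conv}

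Consider parameters $N^n_t$, $N^n_s$, and $\varepsilon_n>0$ such that
\begin{equation}\label{scaling}
N^n_t\to\infty,\qquad N^n_t/N^n_s\to0,\qquad\varepsilon_nN^n_t\log(N^n_s/N^n_t)\to0,
\end{equation}
and initial data, such as those of Remark~\ref{rem:initial}, for which
\begin{equation}\label{initial}
\cS^n_0\subset\Bb(0,R_0)\ \text{ with $R_0$ independent of $n$},\qquad\mu^n_0\to m_0\ \text{ narrowly}.
\end{equation}
An index $n$ marks the objects built from these parameters. For large $n$ we have $\Delta x_n\leq\Delta t_n$ and $\delta_n\leq\hC$, and we discard the finitely many other indices.

Let $M^n$ be any solution to Problem~\ref{finite} and set $V^n=V^{M^n}$. Let $\xi^n\in\cP(\Gamma)$ be the law of the piecewise affine interpolation, at the times $t^n_k$, of the Markov chain with initial law $\mu^n_0$ and transitions $P^{M^n}_k$. Set $M^n(t)=e_t\sharp\xi^n$ for $t\in[0,T]$. Since $M^n$ is a fixed point, $M^n(t^n_k)=M^n_k$.

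\begin{theorem}\label{main}
Assume {\bf(H1)}--{\bf(H4)}, \eqref{scaling}, and \eqref{initial}, and let $\hC$ be any control bound.
\begin{enumerate}[{\rm(i)}]
\item The sequence $(\xi^n)$ has a narrow accumulation point in $\cP(\Gamma)$, and each accumulation point $\xi^*$ solves Problem~\ref{mfg}. Moreover, every path in $\supp\xi^*$ is optimal for $m^*(t)=e_t\sharp\xi^*$.
\item Suppose that $\xi^{n_l}\to\xi^*$ narrowly, and let $v^*$ be the value function \eqref{value} associated with $m^*$. Then $M^{n_l}\to m^*$ in $C([0,T];\cP_1(\RR^d))$ and
\begin{equation}\label{values}
\max\big\{|V^{n_l}_k(x)-v^*(t^{n_l}_k,x)|\;\big|\;k\in\cI^{n_l},\ x\in\cS^{n_l}_k\big\}\underset{l\to\infty}{\longrightarrow}0.
\end{equation}
Any closed ball that contains all the sets $\cS^n_k$, in particular $\Bb(0,C_\infty)$, contains $\supp m^*(t)$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem~5.1]{GS}. Indeed, the initial data used there satisfy \eqref{initial}, and the hypothesis $\varepsilon_nN^n_t\log N^n_s\to0$ made there implies the last condition in \eqref{scaling}. The differentiability of $\ell$ in the control, also assumed in \cite{GS}, is not needed.
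\end{remark}

\subsection{Proof of Theorem~\ref{main}}

By Lemma~\ref{lem:grid}(i), each $\xi^n$ is supported in the set of $D_\infty$-Lipschitz paths with values in $\Bb(0,C_\infty)$, which is compact by the Arzel\`a-Ascoli theorem. By (F1), accumulation points exist and are supported in the same set. Fix any convergent subsequence, still written $\xi^n\to\xi^*$. Then $\xi^*\in\cP_1(\Gamma)$, the curves $M^n$ and $m^*$ are $D_\infty$-Lipschitz for $d_1$ and, since each $e_t$ is $1$-Lipschitz,
\begin{equation}\label{marginals}
\sup_{t\in[0,T]}d_1(M^n(t),m^*(t))\leq d_1(\xi^n,\xi^*)\to0.
\end{equation}
In particular, $m^*(0)=m_0$. A closed ball that contains all the sets $\cS^n_k$ carries $M^n(t)$, by convexity, and hence carries $m^*(t)$. It remains to prove \eqref{values} and the optimality of the paths in $\supp\xi^*$.

From now on we apply Section~\ref{sec:value} with $m=m^*$, and we omit the index $n$ on the steps, nodes, and grids. By Proposition~\ref{prop:cutoff}, $v^*$ coincides with $v_{\hC}$ at all the times $t_k$. Thus the functions $v^*(t_k,\cdot)$ have a Lipschitz constant independent of $k$ and $n$, and they satisfy \eqref{step} with $R=\hC$ and $h=\Delta t$. For $x\in\cS_k$ and $y\in\cS_{k+1}(x)$, define the residual
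$$
\rho^n_k(x,y)=\Delta t\,\ell\big(t_k,\bal(k,x,\ry_1),x,M^n_k\big)+v^*(t_{k+1},y)-v^*(t_k,x).
$$

\begin{lemma}\label{lem:residual}
There are positive numbers $\eta_n\to0$ such that, for all $k\in\cI^*$ and $x\in\cS_k$:
\begin{enumerate}[{\rm(i)}]
\item $\rho^n_k(x,y)\geq-\eta_n\Delta t$ for every $y\in\cS_{k+1}(x)$.
\item There is $\ry_1\in\cS^1_{k+1}(x)$ such that $\rho^n_k(x,y)\leq\eta_n\Delta t$ for every $y\in\cS_{k+1}(x)$ with first component $\ry_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the error terms below are uniform in $k$, $x$, $y$, and $a$. Set
$$
F(a)=\Delta t\,\ell(t_k,a,x,m^*(t_k))+v^*\big(t_{k+1},x+\Delta t\,b(t_k,a,x)\big)-v^*(t_k,x).
$$
By \eqref{step}, $\min_{|a|\leq\hC}F(a)=o(\Delta t)$. Let $y\in\cS_{k+1}(x)$ and $a\in\Bb(0,\hC)$ satisfy $|\bal(k,x,\ry_1)-a|\leq2\delta_n$. By \eqref{defect},
$$
|y-x-\Delta t\,b(t_k,a,x)|\leq C_I\Delta x+2C_B\delta_n\Delta t=o(\Delta t).
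$$
The function $\ell$ is uniformly continuous on the compact set $[0,T]\times\Bb(0,\hC)\times\Bb(0,C_\infty)\times\cP(\Bb(0,C_\infty))$. Together with \eqref{marginals} and the Lipschitz continuity of $v^*(t_{k+1},\cdot)$, this gives
$$
\rho^n_k(x,y)=F(a)+o(\Delta t).
$$
For (i), take $a=\bal(k,x,\ry_1)$. For (ii), let $a$ minimize $F$ on $\Bb(0,\hC)$ and take $\ry_1$ from Lemma~\ref{lem:grid}(ii).
\end{proof}

For a path $\gamma$ in the finite set $\supp\xi^n$, let
$$
\cR_n(\gamma)=\sum_{k\in\cI^*}\rho^n_k\big(\gamma(t_k),\gamma(t_{k+1})\big).
$$

\begin{lemma}\label{lem:sum}
The convergence \eqref{values} holds, and $\int_\Gamma|\cR_n|\dd\xi^n\to0$.
\end{lemma}

\begin{proof}
Let $W_k=V^n_k-v^*(t_k,\cdot)$ and $\|W_k\|=\max_{\cS_k}|W_k|$. Subtracting $v^*(t_k,x)$ from \eqref{bellman} yields
\begin{equation}\label{shifted}
W_k(x)=\min_q\bigg\{\sum_{y\in\cS_{k+1}(x)}P_k[q](x,y)\big[\rho^n_k(x,y)+W_{k+1}(y)\big]+\varepsilon_n\cE(q)\bigg\}.
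\end{equation}
After increasing $\eta_n$, while keeping $\eta_n\to0$, we may assume that
$$
-\eta_n\Delta t\leq\varepsilon_n\cE(q)\leq0\quad\text{for all }k,x,q,\qquad\text{and}\qquad\|W_{N_t}\|\leq\eta_n.
$$
The first bound follows from \eqref{entropy}, Lemma~\ref{lem:grid}(iii), and \eqref{scaling}. The second follows from \eqref{marginals} and the uniform continuity of $g$ on $\Bb(0,C_\infty)\times\cP(\Bb(0,C_\infty))$.

Bound \eqref{shifted} from below by Lemma~\ref{lem:residual}(i), and from above by taking for $q$ the Dirac mass at the action of Lemma~\ref{lem:residual}(ii). We get $\|W_k\|\leq\|W_{k+1}\|+2\eta_n\Delta t$. Hence $\|W_k\|\leq(1+2T)\eta_n$ for all $k$, which proves \eqref{values}.

The minimum in \eqref{shifted} is attained by the transitions $P^{M^n}_k$ that define $\xi^n$. Writing $\EE$ for the expectation under $\xi^n$, we therefore have
$$
\EE\big[\rho^n_k(\gamma(t_k),\gamma(t_{k+1}))\big]\leq\EE\big[W_k(\gamma(t_k))\big]-\EE\big[W_{k+1}(\gamma(t_{k+1}))\big]+\eta_n\Delta t.
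$$
Summing over $k$ gives $\EE[\cR_n]\leq(2+3T)\eta_n$. By Lemma~\ref{lem:residual}(i), $\cR_n\geq-T\eta_n$, so $|\cR_n|\leq\cR_n+2T\eta_n$ and $\EE|\cR_n|\to0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Let $\gamma\in\supp\xi^*$ and $\sigma>0$, and let $U$ be the open ball of radius $\sigma$ around $\gamma$. By (F2), $\liminf_n\xi^n(U)>0$, whereas $\xi^n(|\cR_n|>\sigma)\to0$ by Lemma~\ref{lem:sum}. For large $n$, some path in $U\cap\supp\xi^n$ thus has $|\cR_n|\leq\sigma$. Letting $\sigma\downarrow0$, we find, along a subsequence,
$$
\gamma^n\in\supp\xi^n\quad\text{with}\quad\|\gamma^n-\gamma\|_\infty\to0\quad\text{and}\quad\cR_n(\gamma^n)\to0.
$$
For $s\in[t_k,t_{k+1})$, set $\alpha^n(s)=\bal(k,\gamma^n(t_k),\gamma^n_1(t_{k+1}))$, where $\gamma^n_1$ consists of the first $r$ coordinates of $\gamma^n$. These controls belong to $\mathcal{U}=\{u\in L^2([0,T];\RR^r)\;|\;|u|\leq\hC\text{ a.e.}\}$. By (F3), we may assume that they converge weakly to some $\alpha\in\mathcal{U}$.

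By \eqref{defect} and the uniform continuity of $b$ on compact sets, $\dot\gamma^n(s)=b(s,\alpha^n(s),\gamma(s))+o(1)$, uniformly for $s$ outside the nodes. We integrate over $[0,t]$ and let $n\to\infty$. Since $b$ is affine in the control,
$$
\gamma(t)=\gamma(0)+\int_0^tb(s,\alpha(s),\gamma(s))\dd s\quad\text{for all }t\in[0,T].
$$
Thus $\gamma$ is the trajectory of the bounded control $\alpha$.

Finally, let $\Phi(u)=\int_0^T\ell(s,u(s),\gamma(s),m^*(s))\dd s$ for $u\in\mathcal{U}$. The terms with $v^*$ in $\cR_n$ telescope. Using again \eqref{marginals}, the uniform continuity of $\ell$, and the continuity of $g$ and $v^*(0,\cdot)$, we obtain
\begin{align*}
\cR_n(\gamma^n)&=\Delta t\sum_{k\in\cI^*}\ell\big(t_k,\alpha^n(t_k),\gamma^n(t_k),M^n_k\big)+g(\gamma^n(T),m^*(T))-v^*(0,\gamma^n(0))\\
&=\Phi(\alpha^n)+g(\gamma(T),m^*(T))-v^*(0,\gamma(0))+o(1).
\end{align*}
The function $\Phi$ is convex and, by dominated convergence, norm-continuous on $\mathcal{U}$. By (F3), $\Phi(\alpha)\leq\liminf_n\Phi(\alpha^n)$. Since $\cR_n(\gamma^n)\to0$, it follows that
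$$
\cJ_{0,\gamma(0)}(\alpha)=\Phi(\alpha)+g(\gamma(T),m^*(T))\leq v^*(0,\gamma(0)).
$$
Hence $\gamma$ is optimal for $m^*$, and $\xi^*$ solves Problem~\ref{mfg}.
\end{proof}

\appendix
\section{Existence of a control bound}

The following lemma is used only to know that the constant $\hC$ in the definition of the scheme can be chosen.

\begin{lemma}
Under {\bf(H1)}--{\bf(H3)}, there exists a control bound.
\end{lemma}

\begin{proof}
Let $a=(a_j)$ minimize $J_{k,x}$, with states $(z_j)$ as in \eqref{euler}. Given $E\subset\{k,\dots,N_t-1\}$, let $a'$ be obtained from $a$ by setting to zero the entries with index in $E$, and let $(z'_j)$ be its states. Take any $\sigma\geq\Delta t\sum_j|a'_j|^p$. By \eqref{b-lip},
$$
|z_{j+1}-z'_{j+1}|\leq\big(1+\Delta t(L_A+L_B|a'_j|)\big)|z_j-z'_j|+C_B\Delta t|a_j-a'_j|.
$$
Since $|a'_j|\leq1+|a'_j|^p$, iteration gives
$$
\max_j|z_j-z'_j|\leq C_Be^{L_AT+L_B(T+\sigma)}\Delta t\sum_{j\in E}|a_j|.
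$$
Replacing first $z'_j$ by $z_j$ and then $a'_j$ by $a_j$ in the cost, we deduce from {\bf(H1)} and {\bf(H2)} that
\begin{align*}
0\leq J_{k,x}(a')-J_{k,x}(a)&\leq\big(L_\ell(T+\sigma)+L_g\big)\max_j|z_j-z'_j|+\Delta t\sum_{j\in E}\big(2C_\ell-\underline{\ell}|a_j|^p\big)\\
&\leq\Delta t\sum_{j\in E}\big(\Lambda(\sigma)|a_j|+2C_\ell-\underline{\ell}|a_j|^p\big),
\end{align*}
where $\Lambda(\sigma)=C_B(L_\ell(T+\sigma)+L_g)e^{L_AT+L_B(T+\sigma)}$. As $p>1$, there is $\kappa(\sigma)>0$, depending only on $\sigma$ and the data, such that $\Lambda(\sigma)s+2C_\ell\leq\frac12\underline{\ell}\,(s^p+\kappa(\sigma))$ for all $s\geq0$. Therefore
$$
\sum_{j\in E}|a_j|^p\leq\kappa(\sigma)\,\#E.
$$
Taking all the indices in $E$ and $\sigma=0$, we get $\Delta t\sum_j|a_j|^p\leq T\kappa(0)$. We may thus take $E=\{j\}$ and $\sigma=T\kappa(0)$, which shows that $\kappa(T\kappa(0))^{1/p}$ is a control bound.
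\end{proof}

\end{document}
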